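# THE STABLE DIMENSION OF INTERFERENCE MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive interferometry, which is the scattering transform along frequency-decreasing paths, maps real periodic signals of size $N^d$ to a manifold of translation invariants. We ask how many dimensions of this manifold can be inverted stably. For Shannon wavelets with cubic frequency bands, the largest set of signals whose distances are preserved up to a factor $N^{o(1)}$ has dimension $N^{\gamma+o(1)}$, with an explicit exponent $d-1/2<\gamma<d$. For $d=1$ and one wavelet per octave, $2^\gamma$ is the golden ratio, and the largest dimension on which the transform is an isometry is a Fibonacci number. If distances may shrink by $N^{1/2}$, the dimension reaches that of a Fourier modulus. Smooth tight versions of these wavelets have nearly the same exponent when their overlap is small. The exponent is zero for dilated wavelets whose spectrum fills a punctured neighborhood of the origin.

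## 1. INTRODUCTION

An invariant representation discriminates signals only along the directions that it does not collapse. Mallat [1] measures this capacity by the dimension of the range of recursive interferometry. For wavelets whose Fourier transforms are indicator functions, he reports that the transform can be inverted on balls of dimension $N^{d/2}$. He compares this with the dimension $N^d/2$ of a Fourier modulus, and attributes the gap to deformation stability. The proof is deferred to a technical report that we have not consulted. We know of no later improvement of this bound, and of no upper bound that takes the stability of the inverse into account.

A direction contracted by a power of $N$ is of little use in the presence of noise. We therefore ask for the largest dimension of a set on which distances shrink by at most a given factor. For cubic bands, the plain dimension of the range turns out to be at least that of a Fourier modulus. The gap appears when a stable inverse is required, and we compute its exact exponent. The reason for it is that a modulus preserves the distance between two band-pass signals only if the difference of their envelopes occupies half of their bandwidth. With octave bands, a lossless cascade must thus skip an octave at each step.

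Interferometry was developed into the scattering transform in [2, 3], where energy is observed numerically to concentrate on frequency-decreasing paths. Second order coefficients are related to amplitude modulations in [4]. The decay of energy with depth is studied in [5, 6], and in [7] for Shannon wavelets with a squared modulus. Injectivity and instability of a single wavelet modulus are analyzed in [8]. The separation capacity of [9] is governed by the dimension of the linear span of the features, and does not measure their contraction.

Section 2 defines the transform and its energy balance. Section 3 states and proves the dimension theorems. Their upper bounds come from a concentration inequality that holds for all pairs of signals. Section 4 uses this inequality to prune the filter bank.

## 2. INTERFERENCE TREES

Signals are real functions in $\mathbf L^2([0,1]^d)$, of period 1 in each variable. We write $e_\omega(x)=e^{2\pi i\omega\cdot x}$, and measure frequencies with $|\omega|=\max_i|\omega_i|$. Let
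$$\Lambda_j=\{\omega\in\mathbf Z^d:|\omega|<2^j\},$$
and let $P_j$ be the orthogonal projector on the space $\mathbf V_j$ of real signals with spectrum in $\Lambda_j$. We set $N=2^{n+1}$, so that $\mathbf V_n$ has dimension $(N-1)^d$. Unlike in [1], the index $j$ increases with frequency.

### 2.1 Wavelet Frequency Bands

A wavelet family consists of filters $\psi_{j,k}$, for $j\ge0$ and $1\le k<K$, such that $\hat\psi_{j,k}(0)=0$ and
$$\frac12\sum_{j,k}\Big(|\hat\psi_{j,k}(\omega)|^2+|\hat\psi_{j,k}(-\omega)|^2\Big)\le1\quad\text{for }\omega\in\mathbf Z^d.\tag{1}$$
It is *tight* if equality holds for all $\omega\ne0$. Define low-pass filters with $0\le\hat\phi_j\le1$ by
$$\hat\phi_j(\omega)^2=1_{\omega=0}+\frac12\sum_{l<j}\sum_k\Big(|\hat\psi_{l,k}(\omega)|^2+|\hat\psi_{l,k}(-\omega)|^2\Big).$$
Every real $v$ satisfies
$$\|v\star\phi_{j+1}\|^2=\|v\star\phi_j\|^2+\sum_k\|v\star\psi_{j,k}\|^2.\tag{2}$$

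Fix an integer $q\ge1$. Cut the annulus $1\le|\xi|\le2$ along the grid of step $2^{1-q}$, and choose one cube in each opposite pair. This gives cubes $B_1,\dots,B_{K-1}$ with
$$K-1=2^{qd-1}(2^d-1).$$
For $d=q=1$ there is one wavelet per octave. For $d=2$ and $q=1$ we get the six bands of an ideal dual-tree complex wavelet transform [10].

The cubes $\pm2^jB_k$ partition $\mathbf Z^d\setminus\{0\}$ into bands $\pm B_{j,k}$, with the following rule on faces. A nonzero coordinate is assigned to the side farther from the origin. A zero coordinate is assigned to the side given by the sign of the first nonzero coordinate.

Thus $B_{j,k}\subset\Lambda_{j+1}\setminus\Lambda_j$, and two points of $B_{j,k}$ are at distance less than $2^{j+1-q}$. If $j\ge q$, the center $\xi_{j,k}$ of $2^jB_k$ has integer coordinates and
$$\xi_{j,k}+\Lambda_{j-q}\subset B_{j,k}.\tag{3}$$
If $j<q$, the band is empty or is a single point, which we also denote $\xi_{j,k}$.

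*Shannon wavelets* are defined by $\hat\psi_{j,k}=\sqrt2\,1_{B_{j,k}}$, so that $\hat\phi_j=1_{\Lambda_j}$. More generally, a family has *overlap* $\sigma<1/2$ if each $\hat\psi_{j,k}$ vanishes at distance greater than $\sigma2^j$ from $2^jB_k$. Smooth partitions of unity give tight Meyer-type families $\hat\psi_{j,k}(\omega)=\hat\psi_k(2^{-j}\omega)\ge0$ with arbitrarily small overlap.

### 2.2 Interference Words

A node at level $j$ of the tree is a word $\alpha=\alpha_{n-1}\cdots\alpha_j$ with digits in $\{0,\dots,K-1\}$. The root is the empty word, at level $n$, and carries the signal $f$. If a node $\alpha$ at level $j+1$ carries $U_\alpha f$, its children carry
$$U_{\alpha0}f=U_\alpha f\qquad\text{and}\qquad U_{\alpha k}f=|U_\alpha f\star\psi_{j,k}|\quad(k\ge1).$$
The invariant representation, denoted $I_0f$ in [1], is the vector of averages at the $K^n$ leaves:
$$If(\alpha)=\int U_\alpha f(x)\,dx .$$
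We write $I^{(n)}$ when the number of levels matters.

Fix two signals $f$ and $g$. The energy of their difference at a node $\alpha$ of level $j$ is
$$E(\alpha)=\|(U_\alpha f-U_\alpha g)\star\phi_j\|^2 .$$
At the root it is at most $\|f-g\|^2$, and at a leaf it equals $|If(\alpha)-Ig(\alpha)|^2$. To a node $\alpha k$ of level $j$ with $k\ne0$, we associate the differences before and after the modulus,
$$h=(U_\alpha f-U_\alpha g)\star\psi_{j,k},\qquad u=U_{\alpha k}f-U_{\alpha k}g .$$
The function $u$ is real and $|u|\le|h|$ pointwise. The *loss*
$$L(\alpha k)=\|h\|^2-\|u\star\phi_j\|^2$$
is therefore nonnegative, and (2) gives
$$E(\alpha)=\sum_{k\ge0}E(\alpha k)+\sum_{k\ge1}L(\alpha k).\tag{4}$$
In particular $\|If-Ig\|\le\|f-g\|$.

Let $p(\alpha)$ be the number of nonzero digits of $\alpha$. A nonzero digit *collides* if one of the $q$ preceding digits is nonzero. Let $r(\alpha)$ be the number of colliding digits, and call $\alpha$ *separated* if $r(\alpha)=0$.

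Separated words form a run-length limited code, and are counted as in [11]. Their number in length $l>q$ satisfies $S_l=S_{l-1}+(K-1)S_{l-1-q}$. Hence $S_l\asymp2^{\gamma l}$, where $\gamma>0$ solves
$$2^{q\gamma}(2^\gamma-1)=K-1=\tfrac12\,2^{qd}(2^d-1).\tag{5}$$
The function $x\mapsto\log_2\big(2^{qx}(2^x-1)\big)$ has derivative greater than $q+1$, so
$$d-\frac1{q+1}<\gamma<d .$$

Replacing all colliding digits by zeros yields a separated word. For $0<\delta\le1/2$, the number of words of length $l\le n$ with $r(\alpha)<\delta n$ is thus at most
$$S_l\sum_{s\le\delta n}\binom ns(K-1)^s\le C\,2^{\gamma l}N^{\kappa(\delta)}.\tag{6}$$
Here $\kappa(\delta)=H(\delta)+\delta\log_2K$, where $H$ is the binary entropy, and $\kappa(\delta)$ tends to 0 with $\delta$.

## 3. STABILITY AND DIMENSION

For $0<\varepsilon\le1$, a set $X\subset\mathbf V_n$ is *$\varepsilon$-stable* if
$$\|If-Ig\|\ge\varepsilon\|f-g\|\quad\text{for all }f,g\in X .$$
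The *stable dimension* $D_N(\varepsilon)$ is the supremum of the Hausdorff dimensions of such sets. For a Fourier modulus, this quantity equals $((N-1)^d+1)/2$ for every $\varepsilon$. Indeed this is the dimension of its range, and it is an isometry on signals with nonnegative Fourier coefficients.

In the following theorems $d$ and $q$ are fixed, and constants may depend on them.

**Theorem 1** *Consider Shannon wavelets.*

*(i) We have $D_N(1)=A_n\asymp N^\gamma$, where $A_j=((2^{j+1}-1)^d+1)/2$ for $0\le j\le q$, and*
$$A_j=A_{j-1}+(K-1)A_{j-1-q}\quad\text{for }j>q.$$

*(ii) For any sequence $\varepsilon_N\in(0,1]$,*
$$D_N(\varepsilon_N)=N^{\gamma+o(1)}\quad\text{if and only if}\quad\varepsilon_N=N^{-o(1)}.$$

*(iii) We have $D_N(N^{-1/2})\ge((N-1)^d+1)/2$. If $d=q=1$ then $I(\mathbf V_n)$ has nonempty interior in $\mathbf R^{N/2}$.*

For $d=q=1$, the sequence $A_n$ is $1,2,3,5,8,\dots$ and
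$$\gamma=\log_2\frac{1+\sqrt5}2\approx0.694 .$$
The $N/2$ coefficients are then free of any identity, but only $N^{\gamma+o(1)}$ dimensions can be inverted stably at once. For images with six orientations, $\gamma=\log_23\approx1.585$. In all cases $\gamma$ exceeds the exponent $d/2$ of [1].

The next theorem shows that the exponent does not come from the discontinuities of Shannon filters, but that it requires a spectral gap at the origin.

**Theorem 2** *(i) For every $\delta>0$ there exist $\sigma_0,c>0$ such that every tight family with $\hat\psi_{j,k}\ge0$ and overlap at most $\sigma_0$ satisfies, for $N$ large enough,*
$$N^{\gamma-\delta}\le D_N(1)\le D_N(N^{-c})\le N^{\gamma+\delta}.$$

*(ii) Let $K\geq 2$ be arbitrary, and let $\hat\psi_{j,k}(\omega)=\hat\psi_k(2^{-j}\omega)$ satisfy (1), where the $\hat\psi_k$ are continuous and vanish at 0. Suppose that*
$$G(\xi)=\frac12\sum_k\big(|\hat\psi_k(\xi)|^2+|\hat\psi_k(-\xi)|^2\big)$$
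*is positive on a punctured neighborhood of 0. Then $D_N(\varepsilon_N)\le N^{o(1)}$ whenever $\varepsilon_N=N^{-o(1)}$.*

For $d=1$, part (ii) covers every nonzero exponentially decaying wavelet with zero mean that satisfies (1), because its Fourier transform has isolated zeros. This includes the Gabor wavelet corrected to have zero mean.

All lower bounds are attained on Euclidean balls in affine subspaces of $\mathbf V_n$. These balls may be small relative to the norm of their center. The upper bounds hold for arbitrary sets. They concern the frequency-decreasing tree of [1], and we make no such claim for the complete tree of [2].

### 3.1 Lossless Interferences

A modulus recovers a nonnegative envelope from a carrier of higher frequency [12]. Nesting such modulations gives a cone on which $I$ is linear.

For a word $\alpha$ of length $n$ whose nonzero digits index nonempty bands, let
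$$R_\alpha(x)=\prod_{j:\,\alpha_j\ne0}\sqrt2\cos(2\pi\xi_{j,\alpha_j}\cdot x).$$
Let $R_\alpha^{<j}$ be the same product restricted to levels below $j$. We call $\alpha$ *clear* if, whenever $\alpha_j=k\ne0$, the spectrum of $e_{\xi_{j,k}}R_\alpha^{<j}$ lies in $B_{j,k}$ and $\hat\psi_{j,k}=\sqrt2$ on this spectrum. By (1), all other filters then vanish on this spectrum, and all filters vanish on its opposite.

**Lemma 1** *Let $\mathcal A$ be a nonempty set of clear words which is closed under replacing final digits by zeros. The $R_\alpha$ for $\alpha\in\mathcal A$ are orthonormal in $\mathbf V_n$. There is a convex cone with nonempty interior in $\mathbf R^{\mathcal A}$ on which*
$$I\Big(\sum_{\alpha\in\mathcal A}a_\alpha R_\alpha\Big)=a,$$
*where $a$ is extended by zero outside $\mathcal A$. In particular $D_N(1)\ge|\mathcal A|$.*

*Proof.* Define recursively
$$v_\alpha=a_\alpha+\sum_{\alpha'}\sqrt2\cos(2\pi\xi_{j,k}\cdot x)\,v_{\alpha'} .$$
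The sum runs over the words $\alpha'\in\mathcal A$ obtained by adding to $\alpha$ one nonzero digit $k$, at a level $j$ below all its nonzero digits. The zero word gives $v_0=f=\sum a_\alpha R_\alpha$.

Since the words are clear, the term indexed by $\alpha'$ has its spectrum in $\pm B_{j,k}$, and
$$v_\alpha\star\psi_{j,k}=e_{\xi_{j,k}}v_{\alpha'},\qquad\int v_\alpha=a_\alpha,\qquad\|v_\alpha\|^2=a_\alpha^2+\sum_{\alpha'}\|v_{\alpha'}\|^2 .$$
The other wavelet coefficients of $v_\alpha$ vanish. The last identity gives $\|f\|^2=\sum a_\alpha^2$, which proves orthonormality.

If $v_\alpha\ge0$ for all $\alpha\ne0$, the first identity gives $U_\alpha f=v_\alpha$ on $\mathcal A$ and $U_\alpha f=0$ at the other leaves. Hence $If=a$. These inequalities define a convex cone. For $a_\alpha=t^{p(\alpha)}$ we have $v_\alpha=t^{p(\alpha)}(1+O(t))$ uniformly in $x$, so this point is interior for small $t>0$. ∎

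*Proof of Theorem 1(i).* Let $\mathcal A$ be the set of separated words whose nonzero digits index nonempty bands. If $n\le q$, such a word has at most one nonzero digit, and the nonempty bands are single frequencies. If $n>q$, all bands of level $n-1$ are nonempty. Hence $|\mathcal A|=A_n$. By (3) and induction on the number of nonzero digits, these words are clear. Lemma 1 gives $D_N(1)\ge A_n$.

Conversely, suppose that $\|If-Ig\|=\|f-g\|$. By (4) all losses vanish. At a node of level $j$ ending with a nonzero digit, this means that $u\in\mathbf V_j$ and $u^2=|h|^2$. The degree of $|h|^2$ in each variable is less than $2^{j+1-q}$. The degree of $u$ is therefore less than $2^{j-q}$, and $u\star\psi_{l,k}=0$ for all $l\ge j-q$.

The energy $E$ thus vanishes at and below every colliding digit, so $If-Ig$ is supported in $\mathcal A$. Every 1-stable set is then isometric to a subset of $\mathbf R^{\mathcal A}$. ∎

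*Proof of the lower bound in Theorem 2(i).* Fix $b>q+1$ and suppose that $\sigma\le2^{-b}$. Let $\mathcal A$ consist of the words made of $\lfloor n/b\rfloor$ blocks followed by zeros, where each block is a separated word of length $b-q-1$ followed by $q+1$ zeros.

Take a nonzero digit $k$ at level $j$. The lowest level $j_0$ of its block satisfies $j-b<j_0<j-q$. A later nonzero digit, at level $l$, contributes a frequency of size at most
$$2^{l+1}-2^{l-q}=2^l+\dots+2^{l-q}.$$
The ranges $[l-q,l]$ are disjoint, lie in $[0,j-q-1]$, and miss $j_0$. The spectrum of $R_\alpha^{<j}$ thus lies in $|\omega|<2^{j-q}-2^{j_0}$.

After translation by $\xi_{j,k}$, it lies inside $2^jB_k$, at distance greater than $2^{j+1-b}$ from the boundary. No other filter of level $l\le j+1$, and no reflected filter of such a level, reaches these points. For $l\ge j+2$ the cubes are at distance at least $2^{l-1}$, so those filters do not reach them either. Tightness gives $\hat\psi_{j,k}=\sqrt2$ there, and the words are clear.

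Lemma 1 gives $D_N(1)\ge S_{b-q-1}^{\lfloor n/b\rfloor}$. This exceeds $N^{\gamma-\delta}$ if $b$ and then $N$ are large enough. ∎

### 3.2 Concentration of Interferences

The upper bounds follow from an inequality which forces the difference of any two representations onto words with few collisions.

**Theorem 3** *For every $0<\delta\le1/2$ there exist $\sigma_0,c,C>0$ with the following property. For every family with overlap at most $\sigma_0$, every $N$, and all real $f,g\in\mathbf L^2$,*
$$\sum_{\alpha:\ r(\alpha)\ge\delta n}|If(\alpha)-Ig(\alpha)|^2\le C\,N^{-c}\,\|f-g\|^2.\tag{7}$$

The degree argument of Section 3.1 must be made stable, uniformly in the degree. This is done by a quantitative form of the Titchmarsh theorem on supports [13], which we prove by the classical shift into the complex domain.

**Lemma 2** *Let $M$ be a positive integer. Let $u$ be a real trigonometric polynomial with spectrum in $|\omega|\le M$. Let $h$ be a trigonometric polynomial with spectrum in a strip $a\le\omega_i\le a+\ell$, where $\ell\le2M$. If $\|h\|\le1$ and $\|u^2-|h|^2\|_1\le\zeta$ with $0<\zeta\le1$, then for every $\eta>0$*
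$$\sum_{|\omega_i|>\ell/2+\eta M}|\hat u(\omega)|^2\le4\zeta^\eta .$$

*Proof.* For a trigonometric polynomial $y$ and $s\ge0$, set $y_s=\sum\hat y(\omega)e^{s\omega_i}e_\omega$. The map $y\mapsto y_s$ is multiplicative.

The spectrum of $z=u^2-|h|^2$ satisfies $\omega_i\le2M$. Hence $e^{-2sM}z_s$ is obtained from $z$ by the multiplier $e^{-s|\omega_i-2M|}$. This is a convolution with a modulated Poisson kernel, so $\|z_s\|_1\le e^{2sM}\zeta$. Moreover $\|h_s\|\le e^{s(a+\ell)}$ and $\|(\bar h)_s\|\le e^{-sa}$. Since $u$ is real,
$$\sum_\omega|\hat u(\omega)|^2\cosh(2s\omega_i)=\|u_s\|^2=\|h_s(\bar h)_s+z_s\|_1\le e^{s\ell}+e^{2sM}\zeta .$$
Choose $e^{2sM}=1/\zeta$. The right side is then at most $2e^{s\ell}$. For $|\omega_i|>\ell/2+\eta M$ we have $\cosh(2s\omega_i)\ge\frac12e^{s\ell}\zeta^{-\eta}$, which gives the result. ∎

Lemma 2 does not exclude a collision, because energy can accumulate at the edge of a band. We show that this happens at most once per coordinate direction in a nearly lossless block.

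**Lemma 3** *Fix $b\ge1$ and $\theta>0$. There exists $C_0\ge1$ such that, for every family with overlap at most $2^{-b}/(b+1)$, all $f,g$, and every node $\alpha$ at a level $j\ge b$,*
$$\sum_{w:\ r(w)>d}E(\alpha w)\le\theta E(\alpha)+C_0\Big(E(\alpha)-\sum_wE(\alpha w)\Big),\tag{8}$$
*where $w$ runs over words of length $b$.*

*Proof.* Otherwise there is a sequence of counterexamples with $C_0\to\infty$, along which the filters, the signals and the level may vary. By homogeneity we may assume that $E(\alpha)=1$. By (4), all losses in the $b$ levels below $\alpha$ tend to 0. Along a subsequence, a fixed word $w$ with $r(w)>d$ satisfies $E(\alpha w)\ge\theta K^{-b}$.

Let $k_1,\dots,k_p$ be the nonzero digits of $w$, at levels $j_1>\dots>j_p$ in $[j-b,j-1]$. Let $h_\nu$ and $u_\nu$ be the corresponding differences. Then
$$h_{\nu+1}=u_\nu\star\psi_{j_{\nu+1},k_{\nu+1}},\qquad\theta K^{-b}\le\|h_\nu\|^2\le1.\tag{9}$$
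Put $M=2^j$ and $\tau=2^{j-b}/(b+1)$. Each of these wavelets has its spectrum within distance $\tau$ of its cube, and each $\hat\phi_{j_\nu}$ vanishes for $|\omega|>M$. We say that a sequence *concentrates* on given frequency sets if its energy outside these sets tends to 0.

*Step 1: halving a strip.* We claim that if $h_\nu$ concentrates on a strip of width $\ell\le2M$ in direction $i$, then $u_\nu$ concentrates on $|\omega_i|\le\ell/2+\tau$.

Let $u'$ be the restriction of $u_\nu$ to $|\omega|\le M$, and let $h'$ be the restriction of $h_\nu$ to the strip. We have
$$\|u_\nu\star\phi_{j_\nu}\|\le\|u'\|\le\|u_\nu\|\le\|h_\nu\|,$$
and the difference between the squares of the extreme terms tends to 0. Hence $\|u_\nu-u'\|\to0$. Since $|u_\nu|\le|h_\nu|$, we also have
$$\|u_\nu^2-|h_\nu|^2\|_1=\|h_\nu\|^2-\|u_\nu\|^2\to0 .$$
It follows that $\|u'^2-|h'|^2\|_1\to0$. Lemma 2, with the fixed value $\eta=\tau/M$, proves the claim.

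*Step 2: a collision makes one direction thin.* Each cube $B_k$ has a direction $i(k)$ in which it lies entirely in $\xi_i\ge1$ or entirely in $\xi_i\le-1$. Suppose that $k_\nu$ collides, so that $j_{\nu-1}\le j_\nu+q$, and let $i=i(k_\nu)$.

The spectrum of $h_{\nu-1}$ has width at most $2^{j_\nu+1}+2\tau$. By Step 1, $u_{\nu-1}$ concentrates on $|\omega_i|\le2^{j_\nu}+2\tau$. The next wavelet is supported in $\pm\omega_i\ge2^{j_\nu}-\tau$, for one choice of sign. Thus $h_\nu$ concentrates on a strip of width $3\tau$ in direction $i$.

All multipliers are bounded by $\sqrt2$, so filtering preserves concentration. Applying Step 1 and (9) repeatedly shows that, for $0\le s\le p-\nu$,
$$u_{\nu+s}\ \text{concentrates on}\ |\omega_i|\le(s+\tfrac52)\tau.\tag{10}$$

*Step 3: a direction cannot be used twice.* Since $r(w)>d$, two colliding digits $k_\nu$ and $k_{\nu'}$ have the same direction $i$, with $2\le\nu<\nu'\le b$. By (10), $u_{\nu'-1}$ concentrates on $|\omega_i|\le(b-\frac12)\tau$. The next wavelet is supported in $|\omega_i|\ge2^{j-b}-\tau=b\tau$. Hence $\|h_{\nu'}\|\to0$, which contradicts (9). ∎

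*Proof of Theorem 3.* Choose $b\ge3(d+1)/\delta$, $\theta=\delta/12$ and $\sigma_0=2^{-b}/(b+1)$. Cut each leaf word into $\lfloor n/b\rfloor$ blocks of length $b$ and a final remainder. Call a block $w$ *bad* if $r(w)>d$, and let $\beta(\alpha)$ be the number of bad blocks.

With $t=1/C_0$, inequality (8) becomes
$$\sum_w\big(1+t\,1_{w\text{ bad}}\big)E(\alpha w)\le(1+t\theta)E(\alpha).$$
We apply it block after block, and use (4) on the remainder. This gives
$$\sum_{\alpha\text{ leaf}}(1+t)^{\beta(\alpha)}E(\alpha)\le e^{t\theta n/b}\|f-g\|^2.\tag{11}$$

A block that is not bad contains at most $d+1$ colliding digits of $\alpha$, because only its first nonzero digit can collide solely with an earlier block. Hence
$$r(\alpha)\le(d+1)n/b+b\,\beta(\alpha)+b .$$
If $n\ge3b/\delta$, then $r(\alpha)\ge\delta n$ implies $\beta(\alpha)\ge\delta n/(3b)$. Since $\log(1+t)\ge t/2$, inequality (11) bounds the left side of (7) by
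$$e^{-t\delta n/(12b)}\|f-g\|^2 .$$
Smaller values of $n$ are absorbed in $C$. ∎

*Proof of the upper bounds in Theorems 1(ii) and 2(i).* Let $\Pi_\delta$ be the projector on the coordinates with $r(\alpha)<\delta n$. If $X$ is $\varepsilon$-stable and $\varepsilon^2\ge2CN^{-c}$, then (7) gives
$$\frac{\varepsilon}{\sqrt2}\|f-g\|\le\|\Pi_\delta If-\Pi_\delta Ig\|\le\|f-g\|\quad\text{on }X .$$
Bi-Lipschitz maps preserve Hausdorff dimension. By (6), $\dim X\le C'N^{\gamma+\kappa(\delta)}$, and $\kappa(\delta)$ can be made arbitrarily small. This completes Theorem 2(i). Together with $D_N(\varepsilon)\ge D_N(1)$, it proves the "if" part of Theorem 1(ii). ∎

### 3.3 Single Sideband Interferences

Placing the carrier at a corner of a band uses the whole bandwidth, at the cost of a factor $\sqrt2$ per level. In this section the wavelets are Shannon wavelets, for which
$$I^{(j+1)}f=\Big(I^{(j)}P_jf,\ \big(I^{(j)}P_j|f\star\psi_{j,k}|\big)_{1\le k<K}\Big).\tag{12}$$
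Wavelets cancel constants, so for $\lambda\in\mathbf R$ and $t\ge0$,
$$I^{(j)}(\lambda+tv)=\lambda I^{(j)}1+tI^{(j)}v.\tag{13}$$
We write $\mathbf V(\Omega)$ for the real signals with spectrum in $\Omega$.

**Lemma 4** *Let $\Omega=-\Omega\subset\Lambda_j$ contain 0, and let $\varepsilon<2^{-j/2}$. There exist $f\in\mathbf V(\Omega)$, a subspace $Y\subset\mathbf V(\Omega)$ of dimension $(|\Omega|+1)/2$, and a coordinate projector $\Pi$ with the following property. The map $\Pi I^{(j)}$ is $C^1$ near $f$ in $\mathbf V_j$, and its differential at $f$ is bounded below by $\varepsilon$ on $Y$.*

*Proof.* For $j=0$ the transform is the identity on constants. Assume the result at level $j$. Let $\Omega\subset\Lambda_{j+1}$, and choose $\varepsilon'$ with $\sqrt2\,\varepsilon<\varepsilon'<2^{-j/2}$.

The map $f\mapsto(P_jf,(f\star\psi_{j,k})_k)$ identifies $\mathbf V_{j+1}$ isometrically with the product of $\mathbf V_j$ and the spaces of complex signals with spectrum in $B_{j,k}$. By (12), these factors can be treated separately. The induction hypothesis gives $(|\Omega\cap\Lambda_j|+1)/2$ dimensions in the first one. It remains to find $|\Gamma|$ real dimensions for each nonempty $\Gamma=\Omega\cap B_{j,k}$. No coordinates are kept when $\Gamma$ is empty.

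Let $\xi$ be the lexicographically smallest point of $\Gamma$. The sets $\Gamma-\xi$ and $\xi-\Gamma$ meet only at 0. Their union $\Omega'$ lies in $\Lambda_j$ and has $2|\Gamma|-1$ elements. Let $f',Y',\Pi'$ be given by the induction hypothesis for $\Omega'$ and $\varepsilon'$, so that $\dim Y'=|\Gamma|$. For $v\in\mathbf V(\Omega')$ put
$$Tv=\hat v(0)+2\sum_{\omega\in(\Gamma-\xi)\setminus\{0\}}\hat v(\omega)e_\omega .$$
Then $\mathrm{Re}\,Tv=v$ and $\|Tv\|\le\sqrt2\|v\|$, and $e_\xi Tv$ has its spectrum in $\Gamma$.

For small $t>0$, the signal $g_t=e_\xi(1+tTf')$ has no zero. The map $g\mapsto P_j|g|$ is therefore smooth near $g_t$, and $P_j|g_t|=1+tf_t$ with $f_t\to f'$ as $t\to0$. By (13), $\Pi'I^{(j)}$ is $C^1$ near $1+tf_t$, and has there the same differential as at $f_t$.

The differential of $P_j|g|$ at $g_t$ is $h\mapsto P_j\mathrm{Re}(\bar g_th/|g_t|)$. As $t\to0$ it converges to a map that sends $e_\xi Tv$ to $v$. The differential of $\Pi'I^{(j)}P_j|g|$ at $g_t$ thus converges to a map bounded below by $\varepsilon'/\sqrt2>\varepsilon$ on $e_\xi TY'$. Taking $t$ small completes the induction. ∎

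*End of the proof of Theorem 1.* Let $\Delta_j(\varepsilon)$ be the largest dimension of a ball, in an affine subspace of $\mathbf V_j$, which is $\varepsilon$-stable for $I^{(j)}$. It is nondecreasing in $j$. Apply Lemma 4 with $\Omega=\Lambda_j$ and a constant slightly larger than $\varepsilon$. A small ball around $f$ in $f+Y$ is then $\varepsilon$-stable, so
$$\Delta_j(\varepsilon)\ge\frac{(2^{j+1}-1)^d+1}2\ge2^{dj-1}\quad\text{if }\varepsilon<2^{-j/2}.\tag{14}$$
Taking $j=n$ proves the inequality in (iii). For $d=q=1$, the continuous map $I$ is injective on a ball of dimension $2^n=N/2$ and takes values in $\mathbf R^{N/2}$. Its range has an interior point by invariance of domain.

For $j\ge q$, take $\varepsilon$-stable balls $X\subset\mathbf V_j$ and $X'\subset\mathbf V_{j-q}$. By (13), we may add a constant to $X'$ so that all its elements are nonnegative. For $f_0\in X$ and $v_k\in X'$, the signal
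$$f=f_0+\sum_k\sqrt2\cos(2\pi\xi_{j,k}\cdot x)\,v_k$$
satisfies $|f\star\psi_{j,k}|=v_k$, by (3). This parametrization is a linear isometry, so (12) gives
$$\Delta_{j+1}(\varepsilon)\ge\Delta_j(\varepsilon)+(K-1)\Delta_{j-q}(\varepsilon).\tag{15}$$

For $\varepsilon<1$, let $m\le n$ be the largest integer with $\varepsilon<2^{-m/2}$. Then $2^m\ge\min(2^n,\varepsilon^{-2}/2)$. The inequality
$$\Delta_j(\varepsilon)\ge2^{dm-1}2^{\gamma(j-m-q)}$$
holds for $m\le j\le m+q$ by (14) and monotonicity. It extends to all $j\ge m$ by (15) and (5). Consequently
$$D_N(\varepsilon)\ge c\,\min\big(N^d,\ \varepsilon^{-2(d-\gamma)}N^\gamma\big).$$
If $\varepsilon_N\le N^{-s}$ along a subsequence, for some $s>0$, the right side exceeds $N^\gamma$ by a power of $N$. This proves the "only if" part of (ii). ∎

### 3.4 Wavelets Without Spectral Gap

Under the hypothesis of Theorem 2(ii), every nonzero modulation frequency leaks to filters of higher level, which the tree does not compute.

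*Proof of Theorem 2(ii).* For small $\eta>0$, let $\lambda>0$ be the minimum of $G$ on $\eta\le|\xi|\le2\eta$. If $|\omega|\ge\eta2^j$, some $l\ge j$ puts $2^{-l}\omega$ in this annulus. By (1), $1-\hat\phi_j(\omega)^2\ge\lambda$. The loss at a node of level $j$ therefore satisfies
$$L\ge\lambda\sum_{|\omega|\ge\eta2^j}|\hat u(\omega)|^2 .$$

Consider a block $w$ of length $b$ with $p(w)\ge2$, below a node $\alpha$. Use the notation of Lemma 3, and let $L_1$ be the loss at the first nonzero digit of $w$. Splitting the spectrum of $u_1$ at $\eta2^{j_1}$ gives
$$E(\alpha w)\le\|h_2\|^2\le\max_k\sup_{|\xi|\le2^b\eta}|\hat\psi_k(\xi)|^2\,E(\alpha)+\frac2\lambda L_1 .$$
The supremum tends to 0 with $\eta$. Summing over $w$ proves (8), with the condition $p(w)\ge2$ in place of $r(w)>d$.

We now repeat the proof of Theorem 3 with these bad blocks. Since $p(\alpha)\le n/b+b\,\beta(\alpha)+b$, it gives (7) with $p(\alpha)$ in place of $r(\alpha)$. At most $N^{\kappa(\delta)}$ words satisfy $p(\alpha)<\delta n$. The projection argument of Section 3.2 gives $D_N(\varepsilon_N)\le N^{\kappa(\delta)}$ for every fixed $\delta$ and all large $N$. ∎

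## 4. PRUNED MODULUS FILTER BANK

The filter bank of [1] computes all $K^n\asymp N^{\log_2K}$ leaves, which is about $N^{2.81}$ for images with six orientations. Theorem 3 gives a pruning rule that does not depend on the signal: stop each branch as soon as it contains $\delta n$ colliding digits. The output is $\Pi_\delta If$, which has $O(N^{\gamma+\kappa(\delta)})$ coefficients. For Shannon wavelets, the discarded part is a Lipschitz map with constant $O(N^{-c/2})$. In particular
$$\|If-\Pi_\delta If\|^2\le CN^{-c}\|f\|^2 .$$
This is an asymptotic statement, since our proof gives a very small exponent $c$.

The number of retained coefficients is optimal up to a factor $O(N^{\kappa(\delta)})$, even among all linear compressions. Indeed, by Lemma 1 the differences $If-Ig$ with $\|If-Ig\|=\|f-g\|$ fill a subspace of dimension $A_n$. If a linear map $\Pi$ has rank less than $A_n$, its kernel meets this subspace, and $I-\Pi I$ has Lipschitz constant at least 1.

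A node at level $j$ is needed only through $P_jU_\alpha f$, which has fewer than $2^{d(j+1)}$ Fourier coefficients. Since $\gamma<d$, the bound (6) shows that the whole pruned tree stores
$$O\Big(N^{\kappa(\delta)}\sum_{j\le n}2^{\gamma(n-j)}2^{dj}\Big)=O\big(N^{d+\kappa(\delta)}\big)$$
numbers. If each modulus is evaluated on a grid with fixed oversampling, as in [1], the algorithm uses $O(N^{d+\kappa(\delta)}\log N)$ operations. The sampling error of that implementation is not analyzed here.
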